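# Logarithmic Schrödinger PCA: On the Duality between Principal Component Analysis and the Schrödinger Equation for Every Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Qian, Wang, Yan and Yang related the leading PCA eigenvalues of a random field with Gaussian correlation to the energies of a Schrödinger operator. Their error bound is additive and a posteriori, and it does not say how many eigenvalues it covers. We prove that a logarithmic form of the duality covers all of them. Let the field have variance $A$ and correlation length $\sigma$. If $\log A$ has bounded first and second derivatives, the $k$-th PCA eigenvalue equals $e^{-E_k}$, where $E_k$ is the $k$-th energy of $-\frac{\sigma^2}{2}\Delta-\log A$, up to a *relative* error $\frac{\sigma^2}{24}\|\nabla\log A\|_\infty^2+O(\sigma^4\log\frac1\sigma)$, *uniformly in $k$*. The constant $1/24$ is optimal. Under the original hypothesis on $A$, we also obtain an a priori additive bound for all $k$, with no assumption on the eigenmodes.

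## I. Introduction

The eigenvalues found by principal component analysis (PCA) determine how well a random field can be compressed. For a smooth field they decay rapidly, so an approximation describes the whole spectrum only if its relative error is small.

Liu, Qian, Wang, Yan and Yang [1] proposed to compute these eigenvalues from a Schrödinger equation. Their main theorem bounds the error by $O(c_1+c_2)$. Here $c_1$ controls the second derivatives of the standard deviation, and trial functions are restricted by $\|\phi'''\|_\infty\le c_2\|\phi\|_2$. As they point out, this restriction can only be checked afterwards, and the number of valid modes is left open.

This paper shows that no eigenvalue has to be excluded once the duality is written as in TABLE I.

**TABLE I.** The two forms of the duality.

| | Ref. [1] | This paper |
|---|---|---|
| Potential | $-A$ | $-\log A$ |
| Inverse mass | $\sigma^2A$ | $\sigma^2$ |
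| Energy | $-\lambda_k$ | $-\log\lambda_k$ |
| Error | additive, a posteriori | relative, a priori |
| Eigenvalues covered | the first few | all |

A constant variance $A=1$ on a torus shows why the dictionary must change. The plane wave $e^{iq\cdot x}$ has PCA eigenvalue $e^{-\sigma^2|q|^2/2}$. The dictionary of [1] predicts $1-\sigma^2|q|^2/2$, which is eventually negative, while the logarithmic one is exact.

The logarithmic dictionary itself is classical, because the covariance operator is the Kac transfer operator of statistical mechanics. Helffer [2], Ichinose and Takanobu [3], and Dia and Schatzman [4] estimated its distance from the Schrödinger semigroup in operator norm. Such estimates give no relative accuracy for eigenvalues smaller than that distance. Ye and Zhou [5] proved related estimates for traces. Childs et al. [6] used multiplicative Trotter errors to compare spectra of spin systems, but their bounds involve norms that are infinite here. For rapidly decaying spectral densities, Widom [7] studied the asymptotics of $\log\lambda_k$. The coefficient $1/24$ is familiar from the Wigner–Kirkwood expansion and the Takahashi–Imada correction [8] of partition functions. Our contribution is a comparison of individual eigenvalues whose relative error is uniform in the index. To our knowledge, no such bound was previously known for this operator.

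## II. Method

### A. Notations and Backgrounds

**Random Field.** Let $\Omega$ be $\mathbb R^d$ or a flat torus. The variance $A:\Omega\to[0,\infty)$ is continuous and not identically zero. On $\mathbb R^d$ we assume that it tends to zero at infinity. The covariance is

$$C(x,y)=\sqrt{A(x)A(y)}\;(2\pi\sigma^2)^{-d/2}e^{-|x-y|^2/2\sigma^2},$$

with the Gaussian periodized on the torus. The normalization removes the constant factor that is dropped in [1]. A constant anisotropic correlation matrix reduces to this case by a linear change of variables.

**PCA.** With $T=-\frac{\sigma^2}{2}\Delta$ and $W=-\log A$, the covariance operator is

$$C=e^{-W/2}e^{-T}e^{-W/2}.$$

It is compact, and its nonzero eigenvalues are $\lambda_1\ge\lambda_2\ge\dots>0$.

**Schrödinger Equation.** The dual Hamiltonian is $H=T+W$, defined as the Friedrichs extension from $C_c^\infty(\{A>0\})$. Its energies are $E_1\le E_2\le\cdots$. Both sequences are counted with multiplicity.

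### B. The duality for every eigenvalue

**Theorem 1.** (Informal) *If $\log A$ has bounded first and second derivatives, then as $\sigma\to0$,*

$$\sup_{k\ge1}|\log\lambda_k+E_k|\le\frac{\sigma^2}{24}\|\nabla\log A\|_\infty^2+O\Big(\sigma^4\log\frac1\sigma\Big).\tag{1}$$

*If $\log A$ is only Lipschitz, the supremum is finite for every $\sigma>0$, and it is $O(\sigma^2\log\frac1\sigma)$ as $\sigma\to0$.*

Appendix A contains the formal, non-asymptotic statement and its proof. The idea is to move the potential out of the exponent gradually, along

$$C_s=e^{-sW/2}e^{-(T+(1-s)W)}e^{-sW/2},\qquad C_0=e^{-H},\quad C_1=C.$$

The logarithmic derivative of an eigenvalue of $C_s$ is the error of the trapezoidal rule for a function analytic in a strip. The Abel–Plana formula turns this error into an integral over real time with weight $1/(e^{2\pi t}-1)$. The leading integrand is controlled by $[W,e^{itT}We^{-itT}]$. This commutator has size about $\sigma^2|t|\,\|\nabla W\|_\infty^2$ at all energies, which is why $k$ drops out. The constant comes from $\int_0^\infty t\,dt/(e^{2\pi t}-1)=1/24$.

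### C. Discussions

**Sharpness.** The constant $1/24$ in (1) cannot be lowered in any dimension (Appendix C). The boundedness of $\nabla\log A$ cannot be dropped either (Section IV B).

**Implications for compression.** The bound is uniform in $k$, so $\sum_{j>k}e^{-E_j}$ gives the truncation error $\sum_{j>k}\lambda_j$ with the same relative accuracy at every rank.

**Extension to vanishing variance.** The hypothesis on $A$ in [1] can be rewritten as $\frac12\|\sqrt A\|_\infty\|\nabla^2\sqrt A\|_\infty\le c_1$. It allows $A$ to vanish. Under this hypothesis, Appendix B proves

$$\sup_{k\ge1}|\lambda_k-e^{-E_k}|\le c_d\,c_1\sigma^2,\tag{2}$$

where $c_d$ depends only on $d$. Thus the term $c_2$ and the restricted function class are both removed.

## III. Logarithmic Schrödinger PCA Algorithm

Theorem 1 suggests the following variant of the algorithm in [1] for computing eigenvalues.

1. Estimate the variance at the anchor points and interpolate it to a function $\hat A$.
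2. Compute the energies $\hat E_k$ of $-\frac{\sigma^2}{2}\Delta-\log\hat A$.
3. Return $e^{-\hat E_k}$.

**Error analysis.** If $e^{-\delta}A\le\hat A\le e^\delta A$, the min–max principle gives $|\hat E_k-E_k|\le\delta$. Apart from the error of the numerical solver, every output therefore has logarithmic error at most $\delta$ plus the right side of (1).

## IV. Examples

### A. Exponential variance

Let $A=e^{-|x|}$ on $\mathbb R$. The energies are $(\sigma^2/2)^{1/3}$ times the moduli of the zeros of $\mathrm{Ai}'$ and $\mathrm{Ai}$. The $k$-th modulus is $(3\pi k/4)^{2/3}+o(1)$ [9]. For each fixed $\sigma>0$, Theorem 1 gives

$$\lambda_k\asymp\exp\big(-(9\pi^2\sigma^2k^2/32)^{1/3}\big).$$

This determines $\lambda_k$ itself up to a bounded factor.

### B. Gaussian variance

Let $A=e^{-x^2/2}$ on $\mathbb R$. Then $E_k=(k-\frac12)\sigma$, while Mehler's formula gives $-\log\lambda_k=(2k-1)\operatorname{arsinh}(\sigma/2)$. The difference is unbounded in $k$. A bounded Hessian of $\log A$ is therefore not enough for a uniform relative error.

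### C. Parabolic variance

The first experiment of [1] uses $A=(1-|x|^2/\rho^2)_+$. Where $A>0$, both $|\nabla W|^2$ and $\|\nabla^2W\|$ are at most $6/(\rho A)^2$. Theorem 2 in Appendix B gives

$$\frac{|\lambda_k-e^{-E_k}|}{\max(\lambda_k,e^{-E_k})}\le c_d\Big(\frac{\sigma}{\rho\lambda_k}\Big)^2.$$

The duality is accurate for every mode with $\lambda_k\gg\sigma/\rho$.

## V. Conclusions and discussions

In logarithmic form, the duality between PCA and the Schrödinger equation holds across the whole spectrum, with an optimal leading error constant. Like the formal theorem of [1], our results concern eigenvalues. We do not claim that high eigenmodes are close in $L^2$. We leave open whether the logarithm in the Lipschitz case is necessary, and whether similar bounds hold for position-dependent correlation or on curved manifolds.

## Appendix A: Proof of Theorem 1

**Theorem 1.** (Formal) *Let $A>0$, let $W=-\log A$ be $L$-Lipschitz with $L>0$, and let $h=\sigma^2L^2\le h_0$, where $h_0$ is arbitrary. Put*

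$$\omega(r)=r+\frac1L\sup_{|z|\le r/L}\|\nabla W(\cdot+z)-\nabla W\|_\infty,\qquad \eta=\sum_{j=0}^{J}\omega(2^{-j})\,\omega(2^jh),$$

*where $J=\max(0,\lfloor\log_2(1/h)\rfloor)$. Then for every $k\ge1$,*

$$|\log\lambda_k+E_k|\le\frac h{24}+c\,h\eta,\tag{A1}$$

*where $c$ depends only on $d$ and $h_0$.*

Below, $c$ denotes constants that depend only on $d$ and $h_0$ and may change from line to line.

Since $\omega(r)\le r+2$, we always have $\eta\le c\log(2+1/h)$. If $\nabla^2W$ is bounded, then $\eta\le(1+L^{-2}\|\nabla^2W\|_\infty)^2(J+1)h$. These two bounds give the informal statement.

We rescale space so that $L=1$ and $T=-\frac h2\Delta$. The function $\omega$ is nondecreasing and subadditive, so $\omega(ar)\le(1+a)\omega(r)$ for $a>0$. With $b=h(1+\eta)$ we have

$$h\le\omega(h)\le\eta,\qquad b\le c,\qquad b^2\le c\,h\eta.\tag{A2}$$

Inner products are linear in the second argument. Derivatives and integrals of operators in time are taken in the strong topology.

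### 1. Truncating the potential

When a spectrum is not discrete, $\lambda_k$ and $E_k$ denote min–max values. The operator $C$ has the same min–max values as $e^{-T/2}Ae^{-T/2}$. Hence $-\log\lambda_k$ and $E_k$ are both monotone in $W$, and both are 1-Lipschitz functions of $W$ in the supremum norm.

Define $\chi(t)=t$ for $t\le1$, $\chi(t)=\frac32-\frac12(2-t)^2$ for $1\le t\le2$, and $\chi(t)=\frac32$ for $2\le t\le\infty$. For $M\in\mathbb R$ and $N\ge1$, put

$$\tilde W=M+N\chi\big((W-M)/N\big).$$

A tilde marks objects built from $\tilde W$. The next lemma is an application of IMS localization [10].

**Lemma 1.** *Let $A$ be any variance as in Section II A, and suppose that $\tilde W$ is 1-Lipschitz. Then*

$$\min(E_k,M)-\frac{ch}{N^2}\le\tilde E_k\le E_k,\qquad \lambda_k\le\tilde\lambda_k\le\max(\lambda_k,e^{-M})+\frac{ch}{N^2}e^{-M}.$$

*Proof.* Two of the inequalities follow from $\tilde W\le W$. For the others, put

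$$\vartheta=\tfrac\pi2\min\big(1,(\tilde W-M)_+/N\big),\qquad\zeta_1=\cos\vartheta,\qquad\zeta_2=\sin\vartheta.$$

The support of $\zeta_1$ is a compact subset of $\{A>0\}$ on which $\tilde W=W$. On the support of $\zeta_2$ we have $\tilde W\ge M$. As quadratic forms,

$$\tilde H=\zeta_1\tilde H\zeta_1+\zeta_2\tilde H\zeta_2-\tfrac h2|\nabla\vartheta|^2\ge\zeta_1H\zeta_1+M\zeta_2^2-ch/N^2.$$

The operator $\tilde C-\sum_i\zeta_i\tilde C\zeta_i$ has kernel $\tilde C(x,y)\,[1-\cos(\vartheta(x)-\vartheta(y))]$. Where this is nonzero, $\max(\tilde W(x),\tilde W(y))>M$, so $\tilde W(x)+\tilde W(y)\ge2M-|x-y|$. By the Schur test, the norm of this operator is at most

$$\frac{ce^{-M}}{N^2}\int_{\mathbb R^d}|z|^2e^{|z|/2}\frac{e^{-|z|^2/2h}}{(2\pi h)^{d/2}}\,dz\le\frac{ch}{N^2}e^{-M}.$$

Since $\tilde C\le\tilde A$, it follows that $\tilde C\le\zeta_1C\zeta_1+e^{-M}\zeta_2^2+che^{-M}/N^2$. The map $\psi\mapsto(\zeta_1\psi,\zeta_2\psi)$ is an isometry. Comparing with $H\oplus M$ and $C\oplus e^{-M}$ by min–max completes the proof. ∎

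**Proposition 1.** *The bound (A1) holds for the min–max values of every 1-Lipschitz $W:\Omega\to\mathbb R$ which, when $\Omega=\mathbb R^d$, is constant outside a compact set.*

This implies Theorem 1. Indeed, $\nabla\tilde W=\chi'((W-M)/N)\nabla W$, so $\tilde W$ is 1-Lipschitz and $\tilde\omega\le2\omega$. Apply the proposition to $\tilde W$, fix $k$, and let $M=N\to\infty$ in Lemma 1.

The rest of this appendix proves Proposition 1.

### 2. Removing high frequencies

Fix a real, even Schwartz function $\varphi$ on $\mathbb R^d$ whose Fourier transform $\int\varphi(x)e^{-iq\cdot x}dx$ equals $1$ for $|q|\le\frac12$ and vanishes for $|q|\ge1$. Let $P_K$ be convolution with $K^d\varphi(K\,\cdot)$. Put

$$\kappa=\|\varphi\|_1,\qquad\epsilon=\frac1{8(d+\kappa)},\qquad Q=\frac\epsilon h,\qquad w=P_QW.$$

For $v=W$ or $v=w$, and every $K>0$,

$$\begin{aligned}\|\partial^\alpha(v-P_Kv)\|_\infty&\le cK^{|\alpha|-1}\omega(1/K)&&(|\alpha|\le1),\\ \|\partial^\alpha P_Kv\|_\infty&\le cK^{|\alpha|-1}\omega(1/K)&&(|\alpha|\ge2),\end{aligned}\tag{A3}$$

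with $c$ independent of $\alpha$. For $\alpha=0$, use the evenness of $\varphi$ and the bound $|v(x+z)+v(x-z)-2v(x)|\le c|z|\omega(|z|)$. For $|\alpha|=1$ and $|\alpha|=2$, integrate $\nabla v(x-z)-\nabla v(x)$ against the convolution kernel and its first derivatives, respectively. Higher orders follow from Bernstein's inequality, $\|\partial_lf\|_\infty\le K\|f\|_\infty$ for $f$ with frequencies in $|q|\le K$.

In particular,

$$\|W-w\|_\infty\le ch\eta,\qquad\|\nabla w\|_\infty\le\kappa,\qquad\|\nabla w\|_\infty^2\le1+c\eta.\tag{A4}$$

It therefore suffices to prove (A1) for the potential $w$, with $\eta$ still defined by $W$. Note that $w=\int_{|q|\le Q}e^{iq\cdot x}d\nu(q)$ for a finite complex measure $\nu$. On $\mathbb R^d$, $w$ has a limit $w_\infty$ at infinity.

We use exponential conjugation in the manner of Combes and Thomas [11]. For a bounded operator $X$, put

$$\|X\|_*=\sup_{|\theta|\le1/2}\|e^{\theta w}Xe^{-\theta w}\|\qquad(\theta\text{ real}).$$

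This norm is submultiplicative and invariant under taking adjoints. Say that $X$ has *range* $\rho$ if it enlarges supports by a distance at most $\rho$. In that case

$$\|X\|_*\le3e^{\kappa\rho}\|X\|,\qquad\|[w,X]\|\le c\rho\|X\|.\tag{A5}$$

To see this, take $\delta>\kappa\rho$. The operator $X$ is block tridiagonal with respect to the sets $\{m\delta\le w<(m+1)\delta\}$, $m\in\mathbb Z$. Estimating each of the three diagonals gives $\|e^{zw}Xe^{-zw}\|\le3e^{2\delta|z|}\|X\|$ for complex $z$. Cauchy's estimate on $|z|=1/(2\delta)$ then gives $\|[w,X]\|\le6e\delta\|X\|$. Now let $\delta\downarrow\kappa\rho$.

### 3. The free evolution

Write $\tau_tX=e^{itT}Xe^{-itT}$ and $B_t=[w,\tau_tw]$.

**Lemma 2.** *For all real $r$ and $t$,*

$$\|B_t\|\le h|t|\,(1+c\eta e^{|t|/2}),\tag{A6}$$

$$\|\tau_rB_t\|_*\le cb|t|e^{(|r|+|t|)/2},\qquad\|[w,\tau_rB_t]\|_*\le ch\eta|t|e^{(|r|+|t|)/2}.\tag{A7}$$

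*Proof.* For $e_q(x)=e^{iq\cdot x}$, a computation in Fourier space gives

$$((\tau_te_q)\psi)(x)=e^{iht|q|^2/2}e^{iq\cdot x}\psi(x+htq).$$

Let $f$ and $g$ be Fourier transforms of finite measures with compact support. If $g$ has frequencies in $|q|\le K$, the formula shows that $\tau_tg$ has range $h|t|K$. It also gives $(\tau_te_q)e_{q'}=e^{ihtq\cdot q'}e_{q'}\tau_te_q$. Expanding this exponential yields

$$S_t(f,g):=[f,\tau_tg]-iht\sum_{l=1}^d\partial_lf\,\tau_t(\partial_lg)=-\sum_{|\alpha|\ge2}\frac{(-iht)^{|\alpha|}}{\alpha!}\,\partial^\alpha f\,\tau_t(\partial^\alpha g).\tag{A8}$$

Put $w_0=P_1w$ and $w_j=(P_{2^j}-P_{2^{j-1}})w$ for $j\ge1$. Since $Q\le2^{J-1}$, we have $w=\sum_{j=0}^Jw_j$. By (A3), (A4) and Bernstein's inequality,

$$\|\partial^\alpha w_j\|_\infty\le c\,2^{j(|\alpha|-1)}\omega(2^{-j}),\qquad\text{except when }j=0\text{ and }\alpha=0.$$

Fix $t\ne0$ and set

$$Q_j=\frac{2^{1-j}Q}{\min(1,|t|)},\qquad g_j=P_{Q_j}w,\qquad\eta_j=\omega(2^{-j})\,\omega(2^jh).$$

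Then $\omega(1/Q_j)\le c\,\omega(2^jh)$ and $h|t|\,2^jQ_j=2\epsilon\max(1,|t|)$. The series in (A8), together with (A3), gives

$$\|S_t(w_j,g_j)\|\le c\eta_j\sum_{p\ge2}\frac{(dh|t|)^p}{p!}(2^jQ_j)^{p-1}\le c\eta_jh|t|e^{2d\epsilon|t|}.$$

We have $g_0=w$. For $j\ge1$, the definition of $S_t$ and (A3) give

$$\|S_t(w_j,w-g_j)\|\le2\|w_j\|_\infty\|w-g_j\|_\infty+dh|t|\,\|\nabla w_j\|_\infty\|\nabla(w-g_j)\|_\infty\le c\eta_jh|t|.$$

Summing over $j$, and writing $S_t=S_t(w,w)$, we obtain

$$B_t=iht\sum_l\partial_lw\,\tau_t(\partial_lw)+S_t,\qquad\|S_t\|\le ch\eta|t|e^{2d\epsilon|t|}.\tag{A9}$$

By Cauchy–Schwarz, the sum over $l$ has norm at most $\|\nabla w\|_\infty^2$. With (A4), this proves (A6).

Next, $\tau_r(\partial_lw_j)$ has range $h|r|2^j$, and $2^jh\le\omega(2^jh)$. So (A5) gives

$$\|[w,\tau_r(\partial_lw)]\|\le c|r|\sum_{j=0}^J2^jh\,\omega(2^{-j})\le c|r|\eta.$$

The operators $\tau_rB_t$ and $\tau_rS_t$, and their commutators with $w$, have range $2\epsilon(|r|+|t|)$. Apply $\tau_r$ to (A9). Use the Leibniz rule on the first term and (A5) on the second to get

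$$\|[w,\tau_rB_t]\|\le ch\eta|t|\,(|r|+|t|)\,e^{2d\epsilon|t|}.$$

By (A9) we also have $\|\tau_rB_t\|\le cb|t|e^{2d\epsilon|t|}$. Since $2(d+\kappa)\epsilon=\frac14$, the first inequality in (A5) turns these two bounds into (A7). ∎

### 4. The interacting evolution

Fix $s\in[0,1]$. Put $H_s=T+(1-s)w$ and $\beta_rX=e^{irH_s}Xe^{-irH_s}$. The unitary operator $U(r)=e^{irH_s}e^{-irT}$ satisfies

$$U'=i(1-s)\,U\,\tau_rw,\qquad\beta_rX=U(r)(\tau_rX)U(r)^*.$$

Differentiating $U(r)(\tau_tw)U(r)^*$ in $r$ and integrating from $0$ to $t$ gives

$$\beta_tw=\tau_tw+i(1-s)\int_0^t\beta_rB_{t-r}\,dr.\tag{A10}$$

**Lemma 3.** *For all real $r$ and $t$,*

$$\|\beta_rB_t\|_*\le cb|t|e^{(|r|+|t|)/2}\exp(cbe^{|r|}),\tag{A11}$$

$$\|[w,\beta_rB_t]\|_*\le ch\eta|t|e^{2|r|+|t|/2}\exp(cbe^{|r|}).\tag{A12}$$

*Proof.* For $|\theta|\le\frac12$, let $U_\theta=e^{\theta w}Ue^{-\theta w}$. Then $(U_\theta U^*)'=i(1-s)U_\theta DU^*$, where

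$$D(r)=e^{\theta w}(\tau_rw)e^{-\theta w}-\tau_rw=\int_0^\theta e^{\theta'w}B_re^{-\theta'w}\,d\theta'.$$

By (A7), $\big|\int_0^r\|B_{r'}\|_*\,dr'\big|\le cbe^{|r|}$. Gronwall's inequality gives $\|U(r)\|_*\le\exp(cbe^{|r|})$.

Differentiating $w-UwU^*$ gives

$$[w,U(r)]=i(1-s)\Big(\int_0^rU(r')B_{r'}U(r')^*\,dr'\Big)U(r).$$

Hence $\|[w,U(r)]\|_*\le cbe^{|r|}\exp(cbe^{|r|})$. Both claims now follow from $\beta_rB_t=U(\tau_rB_t)U^*$, the Leibniz rule, (A7), and $b^2\le ch\eta$. ∎

### 5. The motion of an eigenvalue

Let $C_s=e^{-sw/2}e^{-H_s}e^{-sw/2}$ and $\mu(s)=-\log\lambda_k(C_s)$. For the potential $w$ we have $\mu(0)=E_k$ and $\mu(1)=-\log\lambda_k$. The family $C_s$ is analytic in norm and $\lambda_k(C_s)>0$, so $\mu$ is Lipschitz on $[0,1]$. It remains to prove

$$|\mu'(s)|\le\frac{sh}{12}+ch\eta\qquad\text{for almost every }s.\tag{A13}$$

On a torus, $C_s$ is compact. On $\mathbb R^d$, $C_s-e^{-w_\infty}e^{-T}$ is compact, so the essential spectrum is $[0,e^{-w_\infty}]$ for every $s$. In that case $\mu'=0$ almost everywhere on the set $\{\mu=w_\infty\}$.

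At all other $s$, $e^{-\mu(s)}$ is an isolated eigenvalue of finite multiplicity. Such eigenvalues of an analytic self-adjoint family lie locally on analytic branches with analytic eigenvectors [12, Ch. VII]. So for almost every such $s$ there is a unit eigenvector $u$ with $\mu'=-e^\mu\langle u,C_s'u\rangle$. Fix such $s$ and $u$.

Put $u_\pm=e^{\pm sw/2}u$ and $G=H_s-\mu$. The eigenvalue equation reads $e^{-G}u_-=u_+$. For bounded $X$, define

$$F_X(z)=\langle u_-,e^{izG}Xe^{-(1+iz)G}u_-\rangle,\qquad0\le\operatorname{Im}z\le1.$$

Since $G$ is bounded below, $F_X$ is bounded and continuous on this strip and analytic inside it. The vector $u_+=e^{-G}u_-$ lies in the Sobolev space $H^2=D(G)$, and hence so does $u_-=e^{-sw}u_+$. Thus $F_X'$ is bounded too. These bounds may depend on $k$ and are used only qualitatively.

For real $r$, the boundary values are

$$F_X(r)=\langle u_-,(\beta_rX)u_+\rangle,\qquad F_X(r+i)=\langle u_+,(\beta_rX)u_-\rangle.\tag{A14}$$

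Both have modulus at most $\|\beta_rX\|_*$. Their difference is $F_X(r+i)-F_X(r)=\Lambda(\beta_rX)$, where

$$\Lambda(X)=\langle u_+,Xu_-\rangle-\langle u_-,Xu_+\rangle=\int_{-s/2}^{s/2}\langle u,e^{\theta w}[w,X]e^{-\theta w}u\rangle\,d\theta.\tag{A15}$$

Duhamel's formula $\partial_se^{-H_s}=\int_0^1e^{-yH_s}we^{-(1-y)H_s}dy$ gives

$$\mu'=\langle u,wu\rangle-\int_0^1F_w(iy)\,dy,\qquad F_w(0)=F_w(i)=\langle u,wu\rangle.$$

Let $n(z)=1/(e^{2\pi z}-1)$. This function has period $i$ and satisfies $n(z)+n(-z)=-1$. Suppose $F$ is bounded and continuous on the strip and analytic inside. For $t\ge0$ and $R>0$, Cauchy's theorem on the half-strip $\operatorname{Re}z\ge R$ gives

$$\int_R^\infty n(t+r)\,[F(r+i)-F(r)]\,dr=-i\int_0^1n(t+R+iy)\,F(R+iy)\,dy.\tag{A16}$$

Apply this with $t=0$ to $F_w(z)-F_w(0)$ and to $F_w(i-z)-F_w(0)$, and add the results. Both functions are Lipschitz and vanish at $0$ and $i$, so dominated convergence allows $R\downarrow0$. We obtain the following instance of the Abel–Plana formula [9]:

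$$\mu'=i\int_0^\infty n(t)\,\big[\Lambda(\beta_tw)-\Lambda(\beta_{-t}w)\big]\,dt.$$

Now insert (A10). Fubini's theorem applies because $\Lambda$ is bounded, $\|B_t\|\le2\|w\|_\infty^2$, and $\int_0^\infty t\,n(t)\,dt<\infty$. Therefore

$$|\mu'|\le\sum_\pm\Big(\int_0^\infty n(t)\,|\Lambda(\tau_{\pm t}w)|\,dt+|I_\pm|\Big),\tag{A17}$$

where

$$I_\pm=\int_0^\infty\!\!\int_0^\infty n(t+r)\,\Lambda(\beta_{\pm r}B_{\pm t})\,dr\,dt.$$

### 6. Estimating the integrals

*The main term.* For $|\theta|\le\frac12$ we have $\|e^{\theta w}B_te^{-\theta w}\|\le\|B_t\|+\|[w,B_t]\|_*$. By (A15) and Lemma 2,

$$|\Lambda(\tau_tw)|\le sh|t|\,(1+c\eta e^{|t|/2}).$$

Since $\int_0^\infty t\,n(t)\,dt=\frac1{24}$, the two single integrals in (A17) add up to at most $sh/12+ch\eta$.

*The remainder at short times.* Put $R=1+\max(0,\log(1/b))$. Then $be^R\le c$ and $e^{-R}\le b$. By (A15) and (A12), the part of $I_\pm$ with $r\le R$ has modulus at most

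$$ch\eta\int_0^\infty\!\!\int_0^\infty n(t+r)\,t\,e^{2r+t/2}\,dr\,dt\le ch\eta.$$

*The remainder at long times.* For $r>R$ the bounds of Lemma 3 are not integrable against $n$, so we use analyticity. Fix $t>0$. Take $F(z)=F_{B_t}(z)$ for $I_+$, and $F(z)=-F_{B_{-t}}(i-z)$ for $I_-$. In either case the inner integral over $r>R$ is the left side of (A16).

We bound $F$ by a Phragmén–Lindelöf argument. Put

$$\Phi(z)=\cosh(z-\tfrac i2)\,\exp\!\big(c'b\cosh(z-\tfrac i2)\big).$$

On the strip, with $r=\operatorname{Re}z$,

$$\tfrac13e^{|r|}\le\operatorname{Re}\cosh(z-\tfrac i2)\le|\cosh(z-\tfrac i2)|\le e^{|r|}.$$

Take $c'$ to be three times the constant in the exponential of (A11). Then (A11) and (A14) give $|F/\Phi|\le cb\,te^{t/2}$ on both boundary lines. Since $F$ is bounded, $F/\Phi$ tends to zero at infinity. The maximum principle extends the bound to the whole strip. Using $be^R\le c$, we find

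$$|F(R+iy)|\le cb\,te^{t/2}e^R\qquad(0\le y\le1).$$

Also $|n(t+R+iy)|\le2e^{-2\pi(t+R)}$. So the right side of (A16) has modulus at most $cb\,e^{-R}te^{-t}$. Its integral over $t$ is at most $cb^2\le ch\eta$, by (A2).

Hence $|I_\pm|\le ch\eta$, and (A13) follows. Integrating (A13) over $s\in[0,1]$ and using (A4) proves Proposition 1, and with it Theorem 1. ∎

Two remarks are in order.

(1) The constant $c$ does not depend on the size of the torus, the oscillation of $W$, or any spectral gap.

(2) The logarithm in the Lipschitz case comes from the sum over scales in Lemma 2. Frank [13, Theorem 5] showed that $\|[f(x),g(-i\nabla)]\|$ is not bounded by any constant times $\|\nabla f\|_\infty\|\nabla g\|_\infty$. The logarithm therefore cannot be removed by a general commutator bound of that form.

## Appendix B: Generalization of Theorem 1 to Vanishing Variances

For a given eigenvalue, regularity is needed only where the variance is not much smaller than that eigenvalue.

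**Theorem 2.** *Let $A$ be any variance as in Section II A, and let $\sigma>0$.*

*(a) Fix $k$ and put $m=\max(\lambda_k,e^{-E_k})$. Suppose that on the open set $\{A>e^{-4}m\}$ the function $W$ is locally $C^{1,1}$, with $|\nabla W|^2\le L^2$ and $\|\nabla^2W\|\le L^2$. Then*

$$|\lambda_k-e^{-E_k}|\le c_d\,\sigma^2L^2\,m.$$

*(b) If $\sqrt A\in C^{1,1}(\Omega)$ and $\frac12\|\sqrt A\|_\infty\|\nabla^2\sqrt A\|_\infty\le c_1$, then (2) holds.*

*Proof.* (a) We may take $L>0$. Put $h=\sigma^2L^2$ and rescale so that $L=1$. The left side is at most $m$, so we may assume that $h$ is smaller than a constant depending only on $d$.

Form $\tilde W$ with $M=1-\log m$ and $N=1$. It is constant on $\{W\ge M+2\}$, and the hypothesis holds on $\{W<M+3\}$. Hence $\tilde W\in C^{1,1}(\Omega)$, with $|\nabla\tilde W|\le1$ and $\|\nabla^2\tilde W\|\le2$. Thus $\tilde\eta\le9(J+1)h\le c$, and Proposition 1 gives $|\log\tilde\lambda_k+\tilde E_k|\le ch$. We now use Lemma 1 in two cases.

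If $\lambda_k=m$, then $\tilde\lambda_k\ge m$, so $\tilde E_k\le M-1+ch$. Therefore $\min(E_k,M)\le M-1+ch<M$, which gives $e^{-E_k}\ge me^{-ch}$.

If $e^{-E_k}=m$, then $\tilde E_k\le M-1$, so $\tilde\lambda_k\ge me^{-ch}$. Therefore $\max(\lambda_k,m/e)\ge m(1-ch)>m/e$, which gives $\lambda_k\ge m(1-ch)$.

(b) Put $a=\sqrt A$. For all $x$ and $z$,

$$0\le a(x+z)\le a(x)+\nabla a(x)\cdot z+\tfrac12\|\nabla^2a\|_\infty|z|^2.$$

Minimizing over $z$ gives $|\nabla a|^2\le2a\|\nabla^2a\|_\infty\le4c_1$. Since $W=-2\log a$, we get $|\nabla W|^2\le16c_1/A$ and $\|\nabla^2W\|\le12c_1/A$ wherever $A>0$. Part (a) applies with $L^2=16e^4c_1/m$, and the factor $m$ cancels. ∎

## Appendix C: Optimality of the Constant

**Proposition 2.** *Let $\Omega=\mathbb R^d$, let $W$ be Lipschitz, and suppose that $\int A<\infty$. Then*

$$\liminf_{\sigma\to0}\ \sigma^{-2}\sup_k(\log\lambda_k+E_k)\ge\frac1{24}\,\frac{\int A|\nabla W|^2}{\int A}.$$

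*Proof.* The supremum is at least $\log(\operatorname{Tr}C/\operatorname{Tr}e^{-H})$. We evaluate this ratio by the classical Wigner–Kirkwood computation.

Let $Z=(2\pi\sigma^2)^{-d/2}$, let $(\xi_t)_{0\le t\le1}$ be a standard Brownian bridge in $\mathbb R^d$, and put $Y_t=W(x+\sigma\xi_t)-W(x)$. Translation invariance of Lebesgue measure and the Feynman–Kac formula [14] give, respectively,

$$\operatorname{Tr}C=Z\int A=Z\int A(x)\,\mathbb E\int_0^1e^{-Y_t}dt\,dx,\qquad\operatorname{Tr}e^{-H}=Z\int A(x)\,\mathbb E\,e^{-\int_0^1Y_tdt}\,dx.$$

At each point where $W$ is differentiable, Taylor's formula gives, as $\sigma\to0$,

$$\sigma^{-2}\Big(\int_0^1e^{-Y_t}dt-e^{-\int_0^1Y_tdt}\Big)\to\frac12\Big[\int_0^1(\nabla W\cdot\xi_t)^2dt-\Big(\int_0^1\nabla W\cdot\xi_t\,dt\Big)^2\Big].$$

The right side has expectation $\frac12(\frac16-\frac1{12})|\nabla W|^2=\frac1{24}|\nabla W|^2$. For $\sigma\le1$, the left side is bounded by $L^2\|\xi\|_\infty^2e^{L\|\xi\|_\infty}$, where $L$ is the Lipschitz constant of $W$. This bound has finite expectation. By dominated convergence,

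$$\operatorname{Tr}C-\operatorname{Tr}e^{-H}=Z\,\frac{\sigma^2}{24}\Big(\int A|\nabla W|^2+o(1)\Big),$$

and the claim follows. ∎

Finally, take $W=\sqrt{\delta^2+|x|^2}$. Its first and second derivatives are bounded, and $\|\nabla W\|_\infty=1$. As $\delta\to0$, the ratio $\int A|\nabla W|^2/\int A$ tends to $1$. Hence no constant smaller than $1/24$ can appear in (1).
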